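# A short proof of the efficiency of three-stage $t$-tests

Claude

*Autonomous unpublished manuscript*

**Abstract:** The asymptotic efficiency of Bartroff's three-stage $t$-test is deduced from a single fixed-sample moment bound, read off from the joint density of the sample mean and variance. No boundary crossing theory, maximal inequality or optional stopping is needed. The competing tests must control their errors at variances above the design range. Without this requirement the original statement is shown to be false, and a modified test is given for which it is true.

*AMS subject classifications:* primary 62F05; secondary 62L10.

*Keywords and phrases:* multistage test, $t$-test, Kullback–Leibler information.

## 1. Introduction

Bartroff [2] carried Lorden's [10] three-stage tests over to a normal mean with unknown variance. His Theorem 2.2 states that, for rejection thresholds of size $A$, the expected sample size exceeds that of the best sequential test by at most $O(\sqrt{A\log A})$. The proof has three separate inputs: a stability lemma based on large deviation bounds of Lai and Zhang [9], Lai's [8] boundary crossing estimates, and Hoeffding's [5] lower bound on the expected sample size. Bartroff and Lai [3] later treated related designs in multiparameter exponential families.

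Here all three inputs are replaced by Lemma 2.1, a bound on one exponential moment of the log-likelihood ratio statistic. A union bound turns it into a tail estimate, which we use at two levels. At level $A$ it bounds the error probabilities. At level $3\log A$ it gives one event from which both the upper and the lower bound on the sample size follow. The two error probabilities are handled separately, which avoids the loss of order $|A_0-A_1|$ that can arise when Hoeffding's bound is applied to their sum.

The ingredients have precedents. The argument that two stages usually suffice is Lorden's, and the change of measure in the lower bound is of the kind used by Chernoff [4]. The density in Lemma 2.1 is the normal case of Barndorff-Nielsen's [1] formula. Tail bounds for the same statistic were obtained by Kourouklis [7] using polytope approximations. Jourdan, Degenne and Kaufmann [6] calibrate stopping rules for unknown variances both by union bounds and by time-uniform bounds on this statistic.

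The statement in [2] needs one clarification. Its lower bound uses the errors of a competing test at variances that can exceed the assumed upper bound $\overline\sigma^2$, so the competitors must control those errors. With this reading, Theorem 2.2 below proves the result for the same test, with the same remainder and the same uniformity. Section 3 shows that the result is false if the variance bounds are imposed throughout or dropped throughout, and that the second relation in (2.15) of [2] must be read as an upper bound. It also gives a modified test for which (2.15) holds as printed in the bounded-variance model.

## 2. Three-stage $t$-tests

The observations $X_1,X_2,\ldots$ are independent and normal with unknown parameter $\theta=(\mu,\sigma^2)$. The hypotheses are
$$H_0:\mu\le\mu_0\quad\text{and}\quad H_1:\mu\ge\mu_1=\mu_0+2\delta,\qquad\delta>0.$$
Fix $\underline\mu<\mu_0$, $\overline\mu>\mu_1$ and $0<\varepsilon<\underline\sigma^2\le\overline\sigma^2$, and put
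$$J=[\underline\mu,\overline\mu]\times[\underline\sigma^2,\overline\sigma^2],\qquad J_\varepsilon=(\underline\mu-\varepsilon,\overline\mu+\varepsilon)\times(\underline\sigma^2-\varepsilon,\overline\sigma^2+\varepsilon).$$

The log-likelihood $L_k$ of $k$ observations is maximized at $\widehat\theta_k=(\overline X_k,\widehat\sigma_k^2)$, where $\widehat\sigma_k^2=k^{-1}\sum_{j\le k}(X_j-\overline X_k)^2$. We have $L_k(\widehat\theta_k)-L_k(\theta)=kK(\widehat\theta_k,\theta)$, where, for $\lambda=(u,v^2)$,
$$K(\lambda,\theta)=\frac12\left[\frac{(u-\mu)^2+v^2}{\sigma^2}-1-\log\frac{v^2}{\sigma^2}\right]\tag{2.1}$$
is the Kullback–Leibler information. With $y=[(u-\mu)^2+v^2]/\sigma^2$ this becomes
$$2K(\lambda,\theta)=\log[1+(u-\mu)^2/v^2]+(y-1-\log y),\tag{2.2}$$
while $\log(v/\sigma)\le v/\sigma-1$ gives
$$2\sigma^2K(\lambda,\theta)\ge(u-\mu)^2+(v-\sigma)^2.\tag{2.3}$$
By (2.2), for $i=0,1$,
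$$I_i(\lambda):=\min_{s>0}K\big(\lambda,(\mu_i,s^2)\big)=\tfrac12\log[1+(u-\mu_i)^2/v^2],\tag{2.4}$$
and the minimum is attained at $\lambda^{(i)}=(\mu_i,\,v^2+(u-\mu_i)^2)$. For thresholds $A_0,A_1>0$, set
$$n(\lambda)=\min_{i=0,1}A_i/I_i(\lambda),$$
where $A_i/0=\infty$.

The following lemma is the only distributional estimate needed.

**Lemma 2.1.** *There is an absolute constant $c$ such that, for all $\theta$ and all $k\ge2$,*
$$E_\theta\exp\{(k-2)K(\widehat\theta_k,\theta)\}\le ck.$$

*Proof.* By a change of location and scale, take $\theta=(0,1)$. Then $\overline X_k\sim N(0,1/k)$ and $k\widehat\sigma_k^2\sim\chi^2_{k-1}$ are independent. So $\widehat\theta_k$ has density
$$Z_k^{-1}w^{-3/2}e^{-kg(u,w)},\qquad g(u,w)=K((u,w),\theta)=\tfrac12(u^2+w-1-\log w),$$
where $Z_k$ is the normalizing constant. The expectation therefore equals $Z_2/Z_k$, and $Z_2=e\pi$ is finite. On the square where $u$ and $w-1$ lie in $[0,k^{-1/2}]$, we have $g\le1/k$ and $w\le2$. Hence $Z_k\ge2^{-3/2}e^{-1}/k$. □

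We now recall the test of [2]. Given $0<C\le1$ and $B>0$, let $m=\lceil\max_Jn\rceil$. The cumulative sample sizes of the three stages are
$$N_1=\lfloor C\min\nolimits_Jn\rfloor,\qquad N_2=m\wedge\big(N_1\vee\lceil\rho^2n(\widehat\theta_{N_1})\rceil\big),\qquad N_3=m,$$
where $\rho=1+B\sqrt{N_1^{-1}\log N_1}$. (In [2] the extrema over $J$ are written as the values of $n$ at the points attaining them.) Sampling ends, with rejection of $H_i$, at the first $k\in\{N_1,N_2,N_3\}$ for which
$$\widehat\theta_k\in J_\varepsilon,\qquad(-1)^i(\overline X_k-\mu_i)>0,\qquad kI_i(\widehat\theta_k)\ge A_i\tag{2.5}$$
holds for some $i$. If both indices qualify, either may be used. If (2.5) never holds, the *terminal rule* rejects $H_0$ when $I_0(\widehat\theta_m)>I_1(\widehat\theta_m)$, that is, when $\overline X_m>\mu_0+\delta$, and rejects $H_1$ otherwise.

Write $N$ for the total sample size, and let
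$$\alpha_i=\sup\{P_\theta(\text{reject }H_i):\ \mu\text{ satisfies }H_i,\ \underline\sigma\le\sigma\le\overline\sigma\}.\tag{2.6}$$
In [2] this supremum is identified with the value at $(\mu_i,\overline\sigma^2)$. We do not need that identification, since the theorem and its proof hold with either quantity as $\alpha_i$. Let $\mathcal C(\alpha_0,\alpha_1)$ consist of all tests, sequential or not, that reject a true $H_i$ with probability at most $\alpha_i$, whatever the variance.

**Theorem 2.2.** *Fix a sufficiently large $B$. Let $A_0,A_1\to\infty$ with $A_0\sim A_1$, and let $A$ denote either threshold. Then $\alpha_i=O(A^2e^{-A_i})$ and, uniformly for $\theta\in J$,*
$$E_\theta N=n(\theta)+O(\sqrt{A\log A})\le\inf_{N'\in\mathcal C(\alpha_0,\alpha_1)}E_\theta N'+O(\sqrt{A\log A}).\tag{2.7}$$
*The infimum may even be extended to all tests satisfying the two constraints*
$$P_{\theta^{(i)}}(\text{reject }H_i)\le\alpha_i,\qquad i=0,1.\tag{2.8}$$

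*Proof.* Take $A$ large and put $r=\sqrt{A^{-1}\log A}$. Since $I_0\vee I_1$ is continuous and positive, $n\asymp A$ on $J$, and so $N_1\asymp m\asymp A$. Let $S$ be the set of integers in $[N_1/2,m]$. By Lemma 2.1 and Markov's inequality, uniformly in all $\theta$ and in $0\le x\le2A$,
$$P_\theta\big(kK(\widehat\theta_k,\theta)\ge x\text{ for some }k\in S\big)\le\sum_{k\in S}ck\,e^{-x+2x/k}=O(A^2e^{-x}).\tag{2.9}$$

*Error probabilities.* Suppose that $\sigma\le\overline\sigma$ and that $H_i$ is true but rejected. If this happens through (2.5), then $\mu_i$ lies between $\mu$ and $\overline X_k$, so
$$kK(\widehat\theta_k,\theta)\ge kK\big(\widehat\theta_k,(\mu_i,\sigma^2)\big)\ge kI_i(\widehat\theta_k)\ge A_i.$$
If it happens through the terminal rule, then $|\overline X_m-\mu|\ge\delta$. Writing $h(y)=y/\log(1+y)>1$, we get from (2.3) that
$$mK(\widehat\theta_m,\theta)\ge n(\mu_0+\delta,\overline\sigma^2)\frac{\delta^2}{2\overline\sigma^2}=(A_0\wedge A_1)\,h(\delta^2/\overline\sigma^2)\ge A_i.\tag{2.10}$$
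Thus (2.9) with $x=A_i$ gives $\alpha_i=O(A^2e^{-A_i})$.

*Sample size of the three-stage test.* Let $\theta\in J$, and let $V$ be the event that $kK(\widehat\theta_k,\theta)<3\log A$ for all $k\in S$. By (2.9), $P_\theta(V^c)=O(1/A)$. The function $A/n=\max_i(A/A_i)I_i$ is Lipschitz and bounded away from zero on $J_\varepsilon$, uniformly in $A$. Hence (2.3) shows that on $V$, for all $k\in S$,
$$\widehat\theta_k=\theta+O(r),\qquad\widehat\theta_k\in J_\varepsilon,\qquad n(\widehat\theta_k)=n(\theta)(1+O(r)),\tag{2.11}$$
with constants independent of $\theta$, $k$ and $B$. Since $\rho-1\asymp Br$, a large enough $B$ ensures $\rho^2n(\widehat\theta_{N_1})\ge n(\widehat\theta_{N_2})$ on $V$.

On $V$, therefore, either $N_2=m$ or $N_2\ge n(\widehat\theta_{N_2})$. In the second case the first and last conditions of (2.5) hold at $k=N_2$ for an index $i$ maximizing $I_i(\widehat\theta_k)/A_i$. The sign condition holds too. Indeed, on the part of $J_\varepsilon$ where $u\le\mu_0$, the ratio $I_0/I_1$ is bounded by a constant less than $1$, so the maximizing index is $1$ because $A_0\sim A_1$. Likewise it is $0$ where $u\ge\mu_1$.

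In either case $N\le N_2$, and $N_2\le n(\theta)+O(Ar)$ by (2.11) and $N_1\le n(\theta)$. In the other direction, the stopping rule forces $N=m\ge n(\theta)$ or $N\ge n(\widehat\theta_N)$. So $N=n(\theta)+O(Ar)$ on $V$. As $mP_\theta(V^c)=O(1)$, the equality in (2.7) follows.

*Sample size of a competitor.* Let $N'$ satisfy (2.8). Put $t=\lfloor(1-br)n(\theta)\rfloor$ with $b>0$ constant, so that $t\in S$ for large $A$, and let $\ell_i=L_t(\theta)-L_t(\theta^{(i)})$. Since $\widehat\theta_t$ maximizes $L_t$ and $n(\theta)I_i(\theta)\le A_i$, (2.11) gives, on $V$,
$$\ell_i\le tK(\widehat\theta_t,\theta^{(i)})=tI_i(\theta)+O(Ar)\le(1-br)A_i+O(Ar).$$
The implied constant does not depend on $b$, so we can fix $b$ to make the right side at most $A_i-Ar$. Now $e^{\ell_i}$ is the likelihood ratio of $\theta$ to $\theta^{(i)}$ for the first $t$ observations. Therefore
$$\begin{aligned}P_\theta(N'\le t)&\le P_\theta(V^c)+\sum_{i=0,1}P_\theta(N'\le t,\ N'\text{ rejects }H_i,\ \ell_i\le A_i-Ar)\\&\le P_\theta(V^c)+\sum_{i=0,1}e^{A_i-Ar}\alpha_i=O(1/A).\end{aligned}$$
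Hence $E_\theta N'\ge tP_\theta(N'>t)\ge n(\theta)-O(Ar)$, uniformly in $\theta$ and $N'$. □

## 3. Converse results and extensions

This section is not needed for the proof above. It explains why the theorem has to be read as we have stated it. The point $\theta^{(i)}$ has a larger variance than $\theta$ whenever $\mu\ne\mu_i$, and a competitor that may ignore such points can stop sooner. This effect, and the function $h$, also appear in the comparison of known and unknown variances in [6].

Let $\mathcal C^*(\alpha_0,\alpha_1)$ be the class of tests whose errors are bounded by $\alpha_0,\alpha_1$ for $\underline\sigma\le\sigma\le\overline\sigma$. It contains $N$. So by (2.8), relation (2.7) holds for $\mathcal C^*$, with equality, uniformly over those $\theta\in J$ for which $\sigma^2+\max_i(\mu-\mu_i)^2\le\overline\sigma^2$. It never holds on all of $J$.

**Proposition 3.1.** *In the setting of Theorem 2.2:*

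(a) *Let $y_1=(\mu_1-\mu_0)^2/\overline\sigma^2$ and $y_2=(\overline\mu-\mu_0)^2/\overline\sigma^2$. At $\theta=(\overline\mu,\overline\sigma^2)$,*
$$\limsup_{A\to\infty}\ \inf_{N'\in\mathcal C^*(\alpha_0,\alpha_1)}\frac{E_\theta N'}{n(\theta)}\le\frac{h(y_1)}{h(y_2)}<1.$$

(b) *If the supremum in (2.6) is taken over all variances, then $\alpha_0,\alpha_1\ge1/2$, so a coin toss belongs to $\mathcal C(\alpha_0,\alpha_1)$.*

(c) *If $(\underline\sigma^2-\varepsilon)(1+\delta^2/\overline\sigma^2)>\overline\sigma^2$, the inequality in (2.7) cannot be replaced by equality.*

*Proof.* (a) By the proof of Theorem 2.2, there is an integer $t\sim2A/\log(1+y_1)$ such that, under $(\mu_1,\overline\sigma^2)$, the test rejects $H_0$ within $t$ observations with probability at least $1/2$. Compare it with the Neyman–Pearson test of $(\mu_0,\overline\sigma^2)$ that rejects when $\overline X_t>\mu_1$. With $\Phi$ the standard normal distribution function, this gives
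$$\alpha_0\ge\Phi(-z),\qquad z=\sqrt{ty_1}\sim\sqrt{2Ah(y_1)}.$$
The same argument applies to $\alpha_1$, so $\log\alpha_i^{-1}=O(A)$ for both $i$. Let $k=\lceil(z+\sqrt z)^2/y_2\rceil$, and choose an integer $M>k$ with $M=O(A)$ and $\Phi(-\sqrt M\delta/\overline\sigma)\le(\alpha_0\wedge\alpha_1)/2$.

Let $N'$ stop at $k$ and reject $H_0$ if $\sqrt k(\overline X_k-\mu_0)/\overline\sigma>z+1$. Otherwise it continues to $M$ and rejects $H_0$ exactly when $\overline X_M>\mu_0+\delta$. Since $\Phi(-z-1)\le\Phi(-z)/2$ for large $z$, this test lies in $\mathcal C^*$. Under $\theta$ it continues with probability at most $\Phi(1-\sqrt z)\to0$. Thus
$$E_\theta N'\sim k\sim2Ah(y_1)/y_2,\qquad\text{whereas}\qquad n(\theta)\sim2Ah(y_2)/y_2.$$
Finally, $h$ is strictly increasing and $y_1<y_2$.

(b) Fix the thresholds, take $\mu=\mu_i$ and let $\sigma\to\infty$. The probability that $\widehat\theta_k\in J_\varepsilon$ for some $k\in S$ tends to $0$, and the terminal rule errs with probability tending to $1/2$.

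(c) Since $\min_J(I_0\vee I_1)=\frac12\log(1+\delta^2/\overline\sigma^2)$, we have $e^{2A_i/m}\to1+\delta^2/\overline\sigma^2$. At a false rejection through (2.5), the quantity $y$ in (2.2), taken at $\lambda=\widehat\theta_k$, satisfies
$$y\ge\widehat\sigma_k^2e^{2I_i(\widehat\theta_k)}/\overline\sigma^2\ge(\underline\sigma^2-\varepsilon)e^{2A_i/m}/\overline\sigma^2.$$
The right side has a limit greater than $1$. So (2.2) gives $kK(\widehat\theta_k,\theta)\ge(1+\gamma)A_i$ for some fixed $\gamma\in(0,1)$. By (2.10) the same holds for the terminal rule if $\gamma$ is small. Hence $\alpha_i=O(A^2e^{-(1+\gamma)A_i})$ by (2.9). The last step of the proof of Theorem 2.2, run with thresholds $(1+\gamma)A_i$, now bounds the infimum in (2.7) below by $(1+\gamma)n(\theta)-O(\sqrt{A\log A})$. □

Efficiency in $\mathcal C^*$ on all of $J$ is recovered by letting the test statistic use the variance bound. Restrict the minimum in (2.4) to $s\le\overline\sigma$. By (2.2), we then have
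$$\lambda^{(i)}=\big(\mu_i,\ \overline\sigma^2\wedge[v^2+(u-\mu_i)^2]\big),\qquad I_i(\lambda)=K(\lambda,\lambda^{(i)}).$$
Move the terminal cutoff from $\mu_0+\delta$ to the point $\mu_2\in(\mu_0,\mu_1)$ with $(\mu_2-\mu_0)^2/A_0=(\mu_2-\mu_1)^2/A_1$. With these changes, define $n$, $N$ and $\alpha_i$ as before.

**Theorem 3.2.** *For the modified test, under the assumptions of Theorem 2.2 and uniformly for $\theta\in J$,*
$$E_\theta N=n(\theta)+O(\sqrt{A\log A})=\inf_{N'\in\mathcal C^*(\alpha_0,\alpha_1)}E_\theta N'+O(\sqrt{A\log A}).$$

*Proof.* Apart from (2.10), the proof of Theorem 2.2 used only the following properties of the $I_i$, all of which persist:

- They are Lipschitz on the closure of $J_\varepsilon$.
- For fixed $v$, they are the same nonnegative, strictly increasing function of $|u-\mu_i|$.
- $I_i(\lambda)=K(\lambda,\lambda^{(i)})\le K(\lambda,(\mu_i,\sigma^2))$ for $\sigma\le\overline\sigma$, with $\lambda^{(i)}$ continuous in $\lambda$.

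Since now $I_i(u,\overline\sigma^2)=(u-\mu_i)^2/(2\overline\sigma^2)$, inequality (2.10) is replaced by
$$mK(\widehat\theta_m,\theta)\ge n(\mu_2,\overline\sigma^2)\frac{(\mu_2-\mu_i)^2}{2\overline\sigma^2}=A_i.$$
So Theorem 2.2 holds for the modified test. For $\theta\in J$ the variance of $\theta^{(i)}$ now lies in $[\underline\sigma^2,\overline\sigma^2]$, so every member of $\mathcal C^*$ satisfies (2.8). This bounds the infimum from below, and $N\in\mathcal C^*$ bounds it from above. □
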